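# Multi-robot estimation and coverage with the Gaussian kernel: a sharp threshold on the fields learned under every coverage law

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider robots that learn a sensory field by Gaussian regression while covering a convex region of dimension at least two. As proposed by Todescato et al. (2017), each robot visits the point of largest posterior variance $M$ in its territory with probability $M^\alpha$, and otherwise moves to a coverage target. We use the Gaussian kernel with fixed parameters, but let the field be any deterministic continuous function. Provided the territories do not vanish, we determine for each field the exact almost sure exponent of the uniform error under the worst coverage law. It equals
$$\frac12-\frac1{\max\{\rho,2\}}-\frac1{2+2\alpha},$$
where $\rho$ is the order of the field as an entire function, and $\rho=\infty$ if the field is not entire. Thus the field is learned under every coverage law if $\rho<2+2/\alpha$, while the estimate is unbounded under some law if $\rho>2+2/\alpha$. In the latter case, for any given law, including Lloyd's, arbitrarily small adversarial position disturbances prevent learning whenever the targets converge. By contrast, in the plane, a server that discards the measurements taken during coverage learns every $C^2$ field.

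## 1. Introduction

A team of robots that watches over a region often has to learn where it is needed. Consider boats that must respond to algal blooms, whose likelihood depends on the water temperature. They should wait near the warm areas, but they can measure the temperature only where they are. Trips made just to measure degrade the service, so they must become rare. In the long run, almost all data come from positions chosen for coverage. We ask when a map built from such data can be trusted.

For a known field, coverage is achieved by variants of Lloyd's algorithm (Cortés et al., 2004; Bullo, Carli, & Frasca, 2012). Schwager, Rus, and Slotine (2009) treat unknown fields in a parametric family. Todescato et al. (2017) use Gaussian regression and let the posterior variance decide how often to explore. They give a server-based (SB) and a distributed gossip (DG) algorithm. Their convergence analysis places no demands on the coverage moves, but it assumes that the field is drawn from the zero-mean prior. For other fields they appeal informally to the universality of the Gaussian kernel. Wei, McDonald, and Srivastava (2021) obtain regret bounds on graphs, again under a Gaussian prior.

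Without the prior, error bounds for arbitrary inputs usually require the field to lie in the Hilbert space of the kernel (Srinivas et al., 2012; Chowdhury & Gopalan, 2017). Bogunovic and Krause (2021) allow a uniform model error, whose effect on their confidence bounds grows like the square root of the sample size. Maran and Szepesvári (2026) reduce the effect of model error for certain kernels and sampling schemes. With independent random inputs, the Gaussian kernel also learns fields of finite smoothness (van der Vaart & van Zanten, 2011; Lin & Reimherr, 2025).

Several obstructions are known too. Gaussian interpolation has a Runge phenomenon (Platte & Driscoll, 2005), and adaptive inputs can amplify the noise (Lai & Wei, 1982; Lattimore, 2023). Vazquez and Bect (2009) ask which functions are recovered whenever the posterior variance vanishes. They also observe that, for the Gaussian kernel, this variance can vanish far from the data; see further Karvonen and Oates (2026). To our knowledge, no earlier result identifies the fields that are learned at a given exploration rate, whatever the remaining inputs are.

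We solve this problem for the Gaussian kernel and polynomial exploration rates, apart from one boundary case. The contribution is twofold.

First, in dimension at least two, we compute the worst-case error exponent of *every* continuous field. The upper bound combines known tools. It applies to the SB algorithm and, when territories do not vanish, to the DG algorithm. The main new step is a matching lower bound for each individual field. With the tuning simulated by Todescato et al., the threshold is order three. Even the field $1/(1+\|x\|^2)$ can then produce errors of size $k^{1/3-o(1)}$ after $k$ rounds, while the posterior variance tends to zero.

Second, we show that this threshold also governs robustness. Above it, for any coverage law, arbitrarily small adversarial disturbances prevent learning whenever the targets converge. For the SB algorithm and certain smooth fields, small random disturbances suffice. We also show that the threshold disappears on a line, and when a server discards its coverage measurements.

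Sections 2 and 3 give the preliminaries and the model. Sections 4–6 state the results, Section 7 gives examples, and Section 8 concludes. Proofs are collected in the Appendix.

## 2. Preliminaries

### 2.1. Voronoi partitions and the Lloyd law

Let $X\subset\mathbb R^d$ be compact and convex, with nonempty interior. We write $|E|$ for volume and $\|\cdot\|_\infty$ for the supremum norm on $X$. The Voronoi cell of $c_i$, among distinct points $c_1,\dots,c_N\in X$, consists of the points of $X$ for which $c_i$ is a nearest one.

The *Lloyd law* replaces each $c_i$ by the centroid of its cell, weighted by the current estimate of the field. Since an estimate may be negative, it is first saturated to a fixed interval $[\mu_{\min},\mu_{\max}]\subset(0,\infty)$.

### 2.2. Gaussian regression

After rescaling $X$, the Gaussian kernel of unit variance is $K(x,x')=e^{-\|x-x'\|^2/2}$. Put $w(x)=e^{-\|x\|^2/2}$. The reproducing kernel Hilbert space $\mathcal H$ consists of the functions
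$$g=w\sum_{\beta\in\mathbb N^d}g_\beta x^\beta,\qquad \|g\|_{\mathcal H}^2=\sum_\beta\beta!\,g_\beta^2<\infty \tag{1}$$
(Steinwart, Hush, & Scovel, 2006).

Fix $\sigma>0$, and let $I$ be a finite list of data $(x,y)$. The posterior mean $\hat\mu$ minimizes $\|g\|_{\mathcal H}^2+\sigma^{-2}\sum_I(y-g(x))^2$. The posterior variance is
$$V(x)=\max\{f(x)^2:\|f\|_I\le1\},\qquad \|f\|_I^2=\|f\|_{\mathcal H}^2+\sigma^{-2}\sum_If(x)^2 . \tag{2}$$
In particular, $0<V\le1$, and $V$ does not increase when data are added.

### 2.3. Order of a field

The order of an entire function $f$ on $\mathbb C^d$ is the infimum of the $s>0$ for which $f(z)=O(e^{\|z\|^s})$.

**Definition 1 (Order and index).** Let $\mu:X\to\mathbb R$ be continuous, and let $U\subseteq X$ be convex with nonempty interior. Let $\rho_U$ be the order of the entire extension of $\mu|_U$, with $\rho_U=\infty$ if there is no such extension. Set
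$$\kappa_U=\frac12-\frac1{\max\{\rho_U,2\}}\in\Big[0,\frac12\Big].$$
We write $\rho=\rho_X$ and $\kappa=\kappa_X$.

## 3. Problem formulation

The field $\mu:X\to\mathbb R$ is continuous and deterministic. We assume $d\ge2$, except in Proposition 7. Fix $\alpha>0$ and put
$$\theta=\frac1{1+\alpha}.$$

A *learner* directs $N\ge1$ robots. Round $k=1,2,\dots$ has three steps.

1. Robot $i$, located at $x_{i,k}$, measures $\mu(x_{i,k})+\nu_{i,k}$. The noises are $\mathcal N(0,\sigma^2)$, independent of each other and of the past. The learner computes $\hat\mu_k$ and $V_k$ from the list $I_k$ of all its data.
2. Robot $i$ receives a nonempty closed territory $P_{i,k}\subseteq X$ and a coverage target $c_{i,k}\in X$. Let $M_{i,k}=\max_{P_{i,k}}V_k$.
3. Using a fresh coin with success probability $M_{i,k}^\alpha$, robot $i$ makes an *estimation move* to a maximizer of $V_k$ on $P_{i,k}$. Otherwise it makes a *coverage move* to $c_{i,k}$.

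The rule that supplies territories and targets is the *coverage law*. It may be randomized, and may depend measurably on $\mu$ and on the past. Our standing assumption is that territories do not vanish:
$$\inf_k\Big|\bigcup_iP_{i,k}\Big|>0\quad\text{almost surely.} \tag{3}$$

The SB algorithm of Todescato et al., with their choice $F(M)=M^\alpha$, is a learner with the Lloyd law. For it, (3) is automatic. In their DG algorithm each robot is a separate learner, with $N=1$ and its own clock, and gossip supplies its territory. There, (3) is the non-vanishing condition of Bullo et al. (2012).

Our goal is to describe the error $e_k=\|\hat\mu_k-\mu\|_\infty$.

## 4. The exact error exponent

Let $n_k$ be the number of measurements in $I_k$ that follow estimation moves. The first result shows that the strategy always appears to succeed, whatever the field.

**Proposition 2 (Exploration rate).** Under every coverage law, almost surely,
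$$n_k=O(k^\theta\log^{d+1}k),\qquad \max_XV_k\le k^{-\theta+o(1)} .$$

The actual error, however, depends on the order of the field.

**Theorem 3 (Worst-case error of every field).** In the setting of Section 3, let $d\ge2$ and let $\mu$ be continuous.

(i) Under every coverage law, almost surely, $e_k\le k^{\kappa-\theta/2+o(1)}$.

(ii) There is a deterministic sequence of targets, depending on $\mu$, such that for any choice of territories, almost surely,
$$\limsup_{k\to\infty}\frac{\log e_k}{\log k}=\kappa-\frac\theta2 . \tag{4}$$

(iii) Consequently, if $\rho<2+2/\alpha$, then $\hat\mu_k\to\mu$ uniformly, almost surely, under every coverage law. If $\rho>2+2/\alpha$, then under the targets in (ii) there is almost surely a subsequence along which
$$|\{x\in X:|\hat\mu_k(x)|\le R\}|\to0\qquad\text{for every }R.$$

The divergence in (iii) therefore affects nearly the whole region, and saturating the estimate does not repair it. When $\rho>2$, the lower bound uses only the number of estimation moves. No other way of placing $O(k^\theta\log^{O(1)}k)$ such moves gives a smaller exponent.

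The mechanism is simple. Let $p\in\mathcal H$ vanish on a line, and send the robots to points near that line where $\mu=Lp$, with $L$ large. The steep function $Lp$ explains all these measurements. The estimator can reject it only by finding a cheap explanation that is also close to $\mu$. We prove that if such an explanation always exists, then $\mu$ is entire and its order is correspondingly small. The use of points on the zero set of a trial function goes back to the classical obstruction to multivariate interpolation (Mairhuber, 1956).

## 5. Position disturbances

The targets in Theorem 3(ii) are not those of the Lloyd law. We now keep a given law and disturb it slightly. A coverage move ends at $c_{i,k}+\delta_{i,k}\in X$, where $\delta_{i,k}$ may depend on the past and on the current targets. Robots know their actual positions, so all data remain correctly labeled.

A disturbed coverage law is again a coverage law. Hence no disturbance prevents learning when $\rho<2+2/\alpha$. Above the threshold the opposite holds.

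**Theorem 4 (Small adversarial disturbances).** Let $d\ge2$, let $\mu$ be continuous with $\rho>2+2/\alpha$, and let $r>0$. There is a disturbance rule with $\|\delta_{i,k}\|\le r$ such that, under every coverage law,
$$\mathbb P\big[\,e_k\to0\ \text{ and all targets }c_{i,k}\text{ converge}\,\big]=0 .$$

For some fields, no adversary is needed.

**Proposition 5 (Small random disturbances).** Consider the SB algorithm with the Lloyd law. Let each coverage move end at the projection onto $X$ of $c_{i,k}+ru_{i,k}$, where the $u_{i,k}$ are independent and uniform in the unit ball.

There is $r_0>0$, depending only on $X$, $N$ and $\mu_{\min}/\mu_{\max}$, with the following property. Suppose that $0<r\le r_0$, and that $\mu$ agrees with an entire function $g$ of finite order at all points of $X$ at distance at least $r_0$ from $\partial X$. Then $\hat\mu_k\to g$ uniformly on all of $X$, almost surely.

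For instance, let $\mu$ be a positive constant plus a smooth hot spot near the boundary. For every $\alpha>0$, the hot spot eventually disappears from the map.

## 6. Two settings without the threshold

The failures above are caused by correct measurements taken during coverage. Removing them enlarges the class of fields that are learned.

**Proposition 6 (Discarding coverage data).** Suppose that the territories cover $X$, and that $I_k$ contains only the measurements that follow estimation moves. Under every coverage law, the following hold almost surely.

(i) If $\rho<\infty$, then $e_k\le k^{-\theta/\max\{\rho,2\}+o(1)}$.

(ii) If $\mu$ extends to a $C^s$ function on $\mathbb R^d$ for an integer $s>(d+1)/2$, then $e_k\to0$.

The exponent in (i) equals (4) for $\rho\le2$ and is strictly smaller for $\rho>2$. The modified server also stores at most $k^{\theta+o(1)}$ measurements.

On a line, the same rate holds without discarding anything. Thus the assumption $d\ge2$ in Theorem 3 is necessary.

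**Proposition 7 (One-dimensional environments).** In the setting of Section 3, let $d=1$ and $\rho<\infty$. Under every coverage law, almost surely, $e_k\le k^{-\theta/\max\{\rho,2\}+o(1)}$.

## 7. Examples

Take $d=2$ and $\alpha=2$, as in the simulations of Todescato et al. Then $\theta=1/3$ and the threshold is $\rho=3$.

| Field | Order | Worst-case exponent (4) | Coverage data discarded |
|---|---|---|---|
| Sum of Gaussian bumps of any widths | $2$ | $-1/6$ | exponent $\le-1/6$ |
| Almost every draw from the prior | $\le2$ | $-1/6$ | exponent $\le-1/6$ |
| $\exp(-\lVert x\rVert^4)$ | $4$ | $+1/12$ | exponent $\le-1/12$ |
| $1/(1+\lVert x\rVert^2)$ | $\infty$ | $+1/3$ | converges |

The first row includes their test field, whose bumps are too narrow to belong to $\mathcal H$. The second row follows from (1), since a draw from the prior has independent coefficients $g_\beta\sim\mathcal N(0,1/\beta!)$. The last two fields are positive, analytic and bell-shaped, yet both lie above the threshold.

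Theorem 3 also gives a tuning rule. To learn a field of finite order $\rho>2$ under every coverage law, $\alpha<2/(\rho-2)$ is sufficient and $\alpha\le2/(\rho-2)$ is necessary. The critical number of estimation moves is therefore about $k^{1-2/\rho}$.

## 8. Conclusions

For the Gaussian kernel in dimension at least two, the order of the field determines how much exploration makes the map reliable under every coverage law. No rate $k^\theta$ with $\theta<1$ suffices for a field that is not entire.

The results are asymptotic, and the $o(1)$ terms can decay slowly. They do not decide convergence when $\rho=2+2/\alpha$, nor for the exactly undisturbed Lloyd law above the threshold. Kernels of finite smoothness are a natural next case.

## Appendix

We write $a\lesssim b$ for $a\le Cb$. Constants may change from line to line, but never depend on $k$ or $m$. In almost sure statements they may be random. Let $m(k)$ be the least integer with $m!\ge k^2$. Then $m(k)=O(\log k/\log\log k)$, so $C^{m(k)}=k^{o(1)}$.

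### A.1. Auxiliary estimates

**Polynomials.** We use two classical facts about a polynomial $P$ of degree at most $m$, where $m\ge1$. If $|P|\le1$ on a fixed real ball, its coefficients are at most $C^m$ in modulus. If $E\subseteq X$ has positive volume, then
$$\|P\|_\infty\le(4d|X|/|E|)^m\sup_E|P|$$
(Brudnyi & Ganzburg, 1973).

For $g\in\mathcal H$, let $T_m$ be the Taylor polynomial of $g/w$ of degree less than $m$. By (1) and Cauchy–Schwarz,
$$|g(x)-w(x)T_m(x)|\le\|x\|^m(m!)^{-1/2}\|g\|_{\mathcal H}. \tag{A.1}$$
Take $m=m(k)$ and use the second fact, followed by (2). Uniformly over sets $E$ whose volume is bounded below, we obtain
$$\|g\|_\infty\le k^{o(1)}\Big(\sup_E|g|+\frac{\|g\|_{\mathcal H}}k\Big),\qquad \max_XV\le k^{o(1)}\Big(\sup_EV+k^{-2}\Big). \tag{A.2}$$

**Gradients.** Since $K$ is smooth, $\|g\|_{C^s(X)}\le C_s\|g\|_{\mathcal H}$ for every $s$. The interpolation inequality $\|\nabla g\|_\infty\le C_s\|g\|_\infty^{1-1/s}\|g\|_{C^s(X)}^{1/s}$ (Nirenberg, 1959) then gives, for every $\eta\in(0,1)$,
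$$\|\nabla g\|_\infty\le C_\eta\|g\|_\infty^{1-\eta}\|g\|_{\mathcal H}^{\eta}. \tag{A.3}$$

**Approximation.** There are functions $g_t\in\mathcal H$ such that, as $t\to\infty$,
$$\|g_t\|_{\mathcal H}+\sqrt t\,\|\mu-g_t\|_\infty\le t^{\kappa+o(1)}. \tag{A.4}$$
If $\rho=\infty$, take $g_t=0$. Otherwise fix $\rho'>\max\{\rho,2\}$. By Cauchy's estimates, the Taylor coefficients of $\mu/w$ of degree $j$ are $O((j!)^{-1/\rho'})$. Let $m$ be least with $m!\ge t$, truncate the series below degree $m$, and multiply by $w$. The error is at most $C^mt^{-1/\rho'}$, and by (1) the norm is at most $C^mt^{1/2-1/\rho'}$. Letting $\rho'$ decrease proves (A.4).

**Regression.** For a data list $I$, put $\nu=y-\mu(x)$ and
$$B=\sup_{\|f\|_I\le1}\Big|\sigma^{-2}\sum_I\nu f(x)\Big|.$$
The normal equations are
$$\langle\hat\mu,f\rangle_{\mathcal H}=\sigma^{-2}\sum_I(y-\hat\mu(x))f(x),\qquad f\in\mathcal H. \tag{A.5}$$
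Taking $f=\hat\mu-g$ gives, for every $g\in\mathcal H$,
$$\|\hat\mu-g\|_I\le\|g\|_{\mathcal H}+\sigma^{-1}\Big(\sum_I(\mu-g)(x)^2\Big)^{1/2}+B. \tag{A.6}$$

Let $\Gamma=\log\det(\mathrm{Id}+\sigma^{-2}\bar K)$, where $\bar K$ is the kernel matrix of $q\ge2$ inputs. By (A.1), $\bar K$ is the sum of two positive semidefinite matrices, one of rank at most $m(q)^d$ and one of bounded trace. This gives the known bound $\Gamma\lesssim\log^{d+1}q$.

Write $B_k,\Gamma_k$ for these quantities when $I=I_k$. We bound $B_k$ by the method of mixtures, as in Abbasi-Yadkori, Pál, and Szepesvári (2011). For each fixed continuous $f$,
$$\exp\Big(\sigma^{-2}\sum_{I_k}\big(\nu f(x)-f(x)^2/2\big)\Big)$$
is a martingale of mean one. Averaging over an independent Gaussian field $f$ with covariance $K$ gives the nonnegative martingale $\exp((B_k^2-\Gamma_k)/2)$. It is almost surely bounded, so
$$B_k^2\lesssim1+\Gamma_k\lesssim\log^{d+1}k. \tag{A.7}$$

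**Conditional means.** Let $\xi_t\in[0,1]$ be adapted, with conditional means $\bar\xi_t$ given the past. Both $\exp\sum(\bar\xi_t/2-\xi_t)$ and $\exp\sum(\xi_t-2\bar\xi_t)$ are nonnegative supermartingales. Thus, almost surely,
$$\sum_{t<k}\bar\xi_t\lesssim1+\sum_{t<k}\xi_t,\qquad \sum_{t<k}\xi_t\lesssim1+\sum_{t<k}\bar\xi_t. \tag{A.8}$$

This subsection and the next also hold for $d=1$.

### A.2. Proof of Proposition 2 and Theorem 3(i)

Put $M_t=\max_iM_{i,t}$. Let $\xi_t$ be the largest value of $V_t$ at the inputs added in round $t+1$, or zero if none is added. Then $\bar\xi_t\ge M_t^{1+\alpha}$. The Schur complement formula gives
$$\Gamma_{t+1}-\Gamma_t\ge\log(1+\sigma^{-2}\xi_t)\gtrsim\xi_t.$$
Applying (A.8) to $\xi_t$ and to the coins yields
$$\sum_{t<k}M_t^{1+\alpha}\le\sum_{t<k}\bar\xi_t\lesssim1+\Gamma_k,\qquad n_k\lesssim1+\sum_{t<k}M_t^\alpha. \tag{A.9}$$

Hölder's inequality now gives the bound on $n_k$. Moreover, some $t<k$ has $M_t\le k^{-\theta+o(1)}$. Apply (A.2) with $E=\bigcup_iP_{i,t}$, and use (3) and $V_k\le V_t$. This proves Proposition 2.

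By (2), (A.4), (A.6) and (A.7),
$$e_k\le\|\mu-g_k\|_\infty+(\max_XV_k)^{1/2}\|\hat\mu_k-g_k\|_{I_k}\le k^{\kappa-\theta/2+o(1)}.\qquad\square$$

### A.3. The main lemma

Fix $\vartheta\in(0,1)$, a nonempty open convex set $U$ with $\overline U\subset\operatorname{int}X$, and a finite, possibly empty, set $A\subset X\setminus\overline U$. Given $k$, put
$$n=k^\vartheta,\qquad h=\sqrt{n/k}.$$
A *pattern* is a nonempty set $Z\subset U$ with $\#Z\le1/h$. A *$k$-record on $Z$* is a list of at most $Nk$ data such that:

- at most $n$ inputs lie outside $Z\cup A$;
- each point of $Z$ occurs at least $k/(4\#Z)$ times, and each point of $A$ at least $k/4$ times;
- $B\le\log^dk$.

The following statement is deterministic.

**Lemma 8 (Misleading patterns).** Let $d\ge2$ and $\vartheta\kappa<b<\kappa_U$. For infinitely many $k$ there is a pattern $Z$ such that every $k$-record on $Z$ has $\|\hat\mu-\mu\|_\infty>k^{b-\vartheta/2}$.

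**Proof.** Put $\varepsilon=k^{b-\vartheta/2}$, so that $\sqrt n\,\varepsilon=k^b$. Suppose, to the contrary, that for all large $k$ every pattern has a record with error at most $\varepsilon$. Fix $\eta>0$ with
$$b+2\eta<\kappa_U,\qquad 2\eta<(1-\vartheta)/2.$$
We will show that $\kappa_U\le b+2\eta$.

Let $\varphi(x)=w(x)\prod_{a\in A}\|x-a\|^2$. It vanishes on $A$ and is bounded below on $\overline U$. Fix functions $l_a\in\mathcal H$, $a\in A$, equal to one at $a$ and zero on the rest of $A$. To *correct* $g$ means to add $\sum_a(\mu-g)(a)l_a$.

Since $\vartheta\kappa<b$, correcting the function in (A.4) with $t=n$ gives $g^0\in\mathcal H$ with
$$g^0=\mu\text{ on }A,\qquad \|g^0\|_{\mathcal H}\lesssim\sqrt n\,\varepsilon,\qquad \|g^0-\mu\|_\infty\lesssim\varepsilon .$$

*Step 1: replacing an inaccurate interpolant.* Let $Z$ be a pattern and $\varepsilon\le L\lesssim\varepsilon/h$. Suppose that $G\in\mathcal H$ satisfies
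$$G=\mu\text{ on }Z\cup A,\qquad \|G\|_{\mathcal H}\lesssim\sqrt n\,L,\qquad \|G-\mu\|_\infty\lesssim L. \tag{A.10}$$
Take a record on $Z$ with error at most $\varepsilon$. Since $b>0$, (A.6) gives $\|\hat\mu-G\|_I\lesssim\sqrt n\,L$. By the multiplicities in a record, $\hat\mu-\mu$ is $O(Lh)$ on $A$, and also in root mean square on $Z$. Correcting $\hat\mu$ therefore gives $g^+\in\mathcal H$ with
$$g^+=\mu\text{ on }A,\qquad \|g^+\|_{\mathcal H}\lesssim\sqrt n\,L,\qquad \|g^+-\mu\|_\infty\lesssim\varepsilon, \tag{A.11}$$
$$\Big(\frac1{\#Z}\sum_{z\in Z}(g^+-\mu)(z)^2\Big)^{1/2}\lesssim Lh. \tag{A.12}$$

Note that $\sqrt n\,L\lesssim\sqrt k\,\varepsilon$. By (A.3), any function satisfying (A.11) differs from $g^0$ by a function with Lipschitz constant $O(\varepsilon k^\eta)$.

*Step 2: two-point patterns.* Put $f=\mu-g^0$. Take $x,x'\in U$ with $\|x-x'\|\ge h$, and let
$$L=\varepsilon+\frac{|f(x)-f(x')|}{\|x-x'\|}\lesssim\frac\varepsilon h.$$
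There is an affine function $\ell$, with coefficients $O(L)$, such that $\varphi\ell=f$ at $x$ and $x'$. Then $G=g^0+\varphi\ell$ satisfies (A.10) for $Z=\{x,x'\}$. Writing $f=(\mu-g^+)+(g^+-g^0)$, Step 1 gives
$$L\lesssim\frac{Lh}{\|x-x'\|}+\varepsilon k^\eta .$$

Hence $L\lesssim\varepsilon k^\eta$ whenever $\|x-x'\|\ge C_1h$, for a sufficiently large constant $C_1$. For a closer pair, pass through a point of $U$ at distance $2C_1h$ from $x$. Using the last observation of Step 1, we conclude that every $g$ satisfying (A.11) obeys
$$|(\mu-g)(x)-(\mu-g)(x')|\lesssim\varepsilon k^\eta(\|x-x'\|+h),\qquad x,x'\in U. \tag{A.13}$$

*Step 3: patterns on a level set.* From now on let $L=\varepsilon k^{2\eta}$. Fix a compact convex set $U'\subset U$ with nonempty interior. Let $\gamma:[0,1]\to U'$ parametrize a nondegenerate segment affinely. All constants below are uniform in $\gamma$.

Put $J=\lfloor1/h\rfloor$ and $\gamma_j=\gamma(j/J)$ for $1\le j\le J$. Since $d\ge2$, there is a unit vector $v$ orthogonal to the segment. The function
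$$p(x)=\varphi(x)\,v\cdot(x-\gamma(0))$$
has $\|p\|_{\mathcal H}\lesssim1$ and vanishes on $A$. Also, $p(\gamma_j+sv)=s\varphi(\gamma_j+sv)$.

Let $g$ satisfy (A.11), and define
$$D_j(g)=|(\mu-g)(\gamma_j)|,\qquad D(g)=\Big(\frac1J\sum_jD_j(g)^2\Big)^{1/2}.$$
By the intermediate value theorem, there are numbers $s_j=O(k^{-2\eta})$ such that the points $z_j=\gamma_j+s_jv$ lie in $U$ and satisfy
$$(\mu-g)(z_j)=Lp(z_j).$$
By (A.13), $L|s_j|\lesssim D_j(g)+\varepsilon k^\eta(|s_j|+h)$. Since $\varepsilon k^\eta=o(L)$, this implies
$$|s_j|\lesssim D_j(g)/L+h. \tag{A.14}$$

The $z_j$ are distinct and form a pattern, for which $G=g+Lp$ satisfies (A.10). Let $g^+$ be given by Step 1. Applying (A.13) to $g^+$, and then (A.14), we get
$$D_j(g^+)\lesssim|(\mu-g^+)(z_j)|+k^{-\eta}D_j(g)+Lh .$$
Thus, by (A.12),
$$D(g^+)\lesssim k^{-\eta}D(g)+Lh .$$

Start from $g^0$, for which $D(g^0)\lesssim\varepsilon$, and repeat this construction $\lceil1/\eta\rceil$ times. The number of repetitions does not depend on $k$, so neither do the constants. We obtain $g$ satisfying (A.11) and $D(g)\lesssim Lh$. The spacing of the $\gamma_j$ is $O(h)$, so (A.13) yields
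$$\|g\|_{\mathcal H}\lesssim k^{b+2\eta},\qquad \|(\mu-g)\circ\gamma\|_{L^2[0,1]}\lesssim Lh=k^{b+2\eta-1/2}. \tag{A.15}$$

*Step 4: entire extension.* We follow Bernstein's method for separately analytic functions; see Siciak (1969). Put $\tau=1/2-b-2\eta\in(0,1/2)$ and $\psi=\mu/w$.

Use (A.15) with $k=m!$, and truncate $g/w$ by (A.1). This shows that $\psi\circ\gamma$ is within $C^m(m!)^{-\tau}$, in $L^2[0,1]$, of a polynomial of degree less than $m$. Its $m$th coefficient in the orthonormal Legendre basis is therefore at most $C^m(m!)^{-\tau}$ in modulus. After enlarging $C$, this holds for all $m\ge1$ and all segments in $U'$.

The $m$th basis polynomial is bounded by $(C(1+|z|))^m$ on $\mathbb C$. Hence each $\psi\circ\gamma$ has an entire extension, bounded by
$$\exp\big(C(1+|z|)^{1/\tau}\big). \tag{A.16}$$

Now expand $\psi$ in products of Legendre polynomials on a cube $Q\subset U'$. For a multi-index $\beta\ne0$, integrate first along a coordinate attaining $m=\max_i\beta_i$. The corresponding coefficient is then at most $C^m(m!)^{-\tau}$. So the series converges locally uniformly on $\mathbb C^d$, to an entire function $\Psi$ equal to $\psi$ on $Q$. The identity theorem, applied along segments from the center of $Q$, gives $\Psi=\psi$ on $U'$.

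Along the same segments, (A.16) and Cauchy's estimates bound the homogeneous Taylor polynomial of $\Psi$ of degree $m$ by $C^m(m!)^{-\tau}$ on a fixed real ball. Its coefficients obey a bound of the same form. Therefore $\Psi$ has order at most $1/\tau$.

Exhausting $U$ by increasing sets $U'$ shows that $\mu=w\Psi$ on $U$. Since $1/\tau>2$, we obtain $\kappa_U\le1/2-\tau=b+2\eta$, a contradiction. $\square$

### A.4. Proof of Theorem 3(ii)–(iii)

**Scheduling.** A *stage* with pattern $Z$ occupies rounds $k'+1,\dots,k$. During it, the destinations of the coverage moves are prescribed as follows. Those of robot 1 cycle through $Z$, advancing once per round. Each point of $A$ is the constant destination of some other robot. All remaining destinations lie in $Z\cup A$.

Consider consecutive stages $j=1,2,\dots$, starting from $k'=1$, with parameters $\vartheta_j\in(\theta,1)$. Choose the end $k$ of stage $j$ so large that
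$$k\ge2k',\qquad Nk'\le k^\theta,\qquad h\le1/8,\qquad k^{\vartheta_j-\theta}\ge\log^jk. \tag{A.17}$$

Almost surely, for all large $j$, the list $I_k$ is then a $k$-record. Indeed, by Proposition 2, at most $Nk'+n_k\le n$ inputs lie outside $Z\cup A$. Since $n=h^2k\le k/(8\#Z)$, each point of $Z$ occurs at least
$$\frac{k}{2\#Z}-1-n\ge\frac k{4\#Z}$$
times. Each point of $A$ occurs at least $k/2-n\ge k/4$ times. Finally, (A.7) gives $B_k\le\log^dk$.

**The case $\kappa>0$.** There is an open convex $U$, with $\overline U\subset\operatorname{int}X$, such that $\kappa_U=\kappa$. This is clear if $\rho<\infty$. If $\rho=\infty$, exhaust $\operatorname{int}X$ by increasing sets of this kind. Were all their orders finite, their entire extensions would coincide, and would equal $\mu$ on $X$ by continuity. This is impossible.

Take $A=\emptyset$, $\vartheta_j\downarrow\theta$ and $b_j\uparrow\kappa$, with $\vartheta_j\kappa<b_j<\kappa$. For stage $j$, use a pair $(k,Z)$ from Lemma 8 that satisfies (A.17). These choices are deterministic. Almost surely, $e_k>k^{b_j-\vartheta_j/2}$ at the end of every late stage. Together with (i), this proves (4).

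**The case $\kappa=0$.** Let all targets equal one point $z$. Fix $z'\in X\setminus\{z\}$ and put $p=K(\cdot,z')-K(z,z')K(\cdot,z)$, so that $p(z)=0\ne p(z')$. Define
$$S_k=\sum_{I_k}\nu p(x),\qquad Q_k=\sum_{I_k}p(x)^2.$$
Since $V_k(z')\to0$, (2) implies $Q_k\to\infty$. By (i), $\langle\hat\mu_k,p\rangle_{\mathcal H}=\hat\mu_k(z')-K(z,z')\hat\mu_k(z)$ is bounded. At most $n_k+N$ inputs differ from $z$, so (A.5) gives
$$|S_k|\lesssim1+e_k\sqrt{(n_k+N)Q_k}.$$

The martingale $S_k$ has conditionally Gaussian increments. It can be represented as a Brownian motion observed at the times $\sigma^2Q_k$, whose gaps are bounded. The law of the iterated logarithm gives $\limsup|S_k|/\sqrt{Q_k}=\infty$. Hence $e_k\ge(n_k+N)^{-1/2}$ infinitely often, which proves (4).

**Part (iii).** The sign of $\kappa-\theta/2$ is that of $\rho-(2+2/\alpha)$. If it is negative, apply (i). If it is positive, then $\|\hat\mu_k\|_\infty\ge k^c$ at the ends of all late stages, for some $c>0$. Also, $\|\hat\mu_k\|_{\mathcal H}\lesssim\sqrt k$ by (A.6) with $g=0$. By (A.2), the sets $\{|\hat\mu_k|\le R\}$ cannot have volume bounded below along any subsequence of these rounds. $\square$

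### A.5. Proof of Theorem 4

Choose a finite set $Y\subset\operatorname{int}X$ such that every point of $X$ is within $r/3$ of $Y$. Around each $a\in Y$, choose an open ball $U_a$ of radius at most $r/3$. Take it small enough that its closure lies in $\operatorname{int}X$ and contains no other point of $Y$.

*Claim.* For $U=U_a$ and $A\subseteq Y\setminus\{a\}$, there are $\vartheta\in(\theta,1)$ and $e>0$ such that, for infinitely many $k$, some pattern has error at least $e$ on all its $k$-records.

If $\kappa_U>\theta/2$, choose $\theta/2<\vartheta/2<b<\kappa_U$. Lemma 8 gives the claim with $e=1$.

Otherwise, $\mu|_U$ extends to an entire function $g$ of order at most $2+2/\alpha$. Since $\rho>2+2/\alpha$, the functions $g$ and $\mu$ differ on an open subset of $X$. As $d\ge2$, we can choose $x_0\ne a$ in this subset so that the line $\mathcal L$ through $a$ and $x_0$ misses $A$.

Fix any $\vartheta\in(\theta,1)$ and put $m=m(k)$. Let $Z$ consist of $m$ equally spaced points spanning a fixed segment of $\mathcal L\cap U$. Let $g_k$ approximate $g$ as in (A.4). Correct it to equal $\mu$ on $A$, using fixed functions of the form $w\times$ polynomial that vanish on $\mathcal L$. Call the result $G$.

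Then $\|G-\mu\|_\infty\lesssim1$ and $\|G\|_{\mathcal H}\le k^{\kappa_U+o(1)}$. Moreover, $|G-g|\le k^{\kappa_U-1/2+o(1)}$ on $\mathcal L\cap X$. For every record, (A.6) gives
$$\|\hat\mu-G\|_I\le k^{1/2-c}$$
for some fixed $c>0$ and all large $k$. Hence $|\hat\mu-G|\le k^{-c+o(1)}$ on $Z$. By (A.1), $(\hat\mu-G)/w$ is within $k^{-c}$ on $X$ of a polynomial of degree less than $m$.

The Lagrange basis polynomials of $Z$ on $\mathcal L$ have absolute values summing to at most $C^m$ at $x_0$. It follows that $|(\hat\mu-G)(x_0)|\le k^{-c+o(1)}$. Thus $\hat\mu(x_0)\to g(x_0)$, uniformly over records. The claim follows with $e=|g(x_0)-\mu(x_0)|/2$.

There are finitely many pairs $(a,A)$, so a single $e>0$ serves for all of them.

We now define the disturbance by stages. At the start $k'$ of a stage, choose $a_i\in Y$ within $r/3$ of $c_{i,k'}$. Put $a=a_1$ and $A=\{a_1,\dots,a_N\}\setminus\{a\}$. Take $(k,Z)$ from the claim, subject to (A.17). Robots with $a_i=a$ cycle through $Z$, and each other robot is sent to its point $a_i$. Whenever this would require a disturbance larger than $r$, use zero disturbance instead.

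If all targets converge, they move by at most $r/3$ during every late stage, so the exception is then never used. By the scheduling argument in A.4, almost surely on this event, every late stage ends with a record. Hence $\limsup e_k\ge e$. $\square$

### A.6. Proof of Proposition 5

We first show that the targets stay away from the boundary. Let $W$ be the minimal width of $X$, and put
$$\lambda_1=\frac{\mu_{\min}}{(d+1)\mu_{\max}},\qquad \lambda_2=\frac W{4\operatorname{diam}X}\le\frac14.$$
Let $\ell$ be any affine function with unit gradient and $\min_X\ell=0$. We call its value the height. The mean of $\ell$ over a convex body $P\subseteq X$ is at least $\max_P\ell/(d+1)$, by the Minkowski–Radon inequality. So the weighted centroid of a cell $P$ has height at least $\lambda_1\max_P\ell$.

Order the current generators by height, $\ell_1\le\dots\le\ell_N$, and put $\ell_{N+1}=\max_X\ell\ge W$. We claim that, for each $j\le N$, at least $N-j+1$ cells reach height $\lambda_2\ell_{j+1}$.

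This is clear if $\ell_j\ge\lambda_2\ell_{j+1}$. Otherwise, move from generator $j$ toward a maximizer of $\ell$ until height $\lambda_2\ell_{j+1}$ is reached. The distance traveled is at most $\ell_{j+1}/4$. The point reached is at distance at least $3\ell_{j+1}/4$ from generators $j+1,\dots,N$. It therefore lies in one of the first $j$ cells. That cell and the last $N-j$ cells prove the claim.

The new ordered heights thus satisfy $\ell_j'\ge\lambda_1\lambda_2\ell_{j+1}$. From round $N$ on, all heights are at least $2r_0:=(\lambda_1\lambda_2)^NW$. Since $\ell$ was arbitrary, the targets are at distance at least $2r_0$ from $\partial X$. All later coverage moves therefore end where $\mu=g$, with no projection.

By Proposition 2, $M_t\to0$. For large $t$, the quantity $\bar\xi_t$ of A.2 is therefore at least half the mean of $V_t$ over the ball of radius $r$ about $c_{1,t}$. By (A.9), this mean is at most $k^{-1+o(1)}$ for some $t\in[k/2,k)$. On at least half of the ball, $V_t$ is at most twice its mean. Hence (A.2) gives
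$$\max_XV_k\le k^{-1+o(1)}.$$

Let $g_k$ approximate $g$ as in (A.4). At most $n_k+O(1)$ inputs have $\mu\ne g$. Since $g$ has finite order and $\theta<1$, (A.6) gives $\|\hat\mu_k-g_k\|_{I_k}\le k^{1/2-c}$ eventually, for some $c>0$. By (2), $\|\hat\mu_k-g_k\|_\infty\to0$, while $g_k\to g$ uniformly. $\square$

### A.7. Proof of Proposition 6

Whether a measurement is kept is decided before it is taken. Hence (A.7), (A.9) and Proposition 2 remain valid. Now $I_k$ has $n=n_k$ entries, so $\Gamma_k\lesssim\log^{d+1}n$. Also, $n\to\infty$, because $V_k\to0$. For every $g\in\mathcal H$, (2) and (A.6) give
$$e_k\lesssim\|\mu-g\|_\infty+\sqrt{M_k}\,\big(\|g\|_{\mathcal H}+\sqrt n\,\|\mu-g\|_\infty+B_k\big). \tag{A.18}$$

For (i), use (A.4) with $t=k^\theta$. This gives $e_k\le k^{\theta(\kappa-1/2)+o(1)}$.

For (ii), note that $M_t=\max_XV_t$ is nonincreasing. Thus (A.9) implies $nM_k\lesssim\log^{d+1}n$. Let $m$ be the largest integer with $m!\le\sqrt n$, so that $m=(\log n)^{1-o(1)}$.

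Jackson's theorem provides a polynomial $P$ of degree at most $m$ with $\|\mu/w-P\|_\infty\lesssim m^{-s}$. Its coefficients are at most $C^m$, so $\|wP\|_{\mathcal H}\le C^m\sqrt{m!}\le n^{1/4+o(1)}$. Substituting $g=wP$ in (A.18) gives
$$e_k\lesssim(\log n)^{(d+1)/2}\big(m^{-s}+n^{-1/4+o(1)}\big)\to0.\qquad\square$$

### A.8. Proof of Proposition 7

Let $X\subseteq[-R,R]$ with $R\ge1$, and put $M=\max_XV_k$. By (2) and Proposition 2, $k^{-1}\lesssim M\le k^{-\theta+o(1)}$. Choose $f$ and $x_*\in X$ with $\|f\|_{I_k}=1$ and $f(x_*)=\|f\|_\infty=\sqrt M$. We will interpolate $\mu$ at the zeros of $f$.

The entire function $\Phi=f/(w\sqrt M)$ is $O(1)$ on $X$ and satisfies
$$|\Phi(x_*)|\ge1,\qquad |\Phi(z)|\le M^{-1/2}e^{|z|^2/2}.$$
By (1), its Taylor polynomial of degree less than $m(k)$ differs from it by $o(1)$ on the disk $|z|\le4R$. That polynomial is bounded on $X$, so $|\Phi|\le k^{o(1)}$ on the disk.

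Put $\Lambda=\log(1/M)$. Apply Jensen's formula about $x_*$ with radius $(\Lambda/\log\Lambda)^{1/2}$. It bounds the number of zeros of $\Phi$ in $|z|\le3R$ by an integer $m=(1+o(1))\Lambda/\log\Lambda$. In particular, $m!=M^{-1+o(1)}$ and $C^m=k^{o(1)}$.

Let $\Pi_0$ be the monic polynomial with these zeros, and put $u=\Phi/\Pi_0$. By the maximum principle, $|u|\le k^{o(1)}$ on $|z|\le4R$. Moreover, $|u(x_*)|\ge(4R)^{-m}$, and $u$ has no zeros in $|z|\le3R$. Harnack's inequality for $\log(\sup|u|/|u|)$ gives $|u|\ge k^{-o(1)}$ on $X$.

Multiply $\Pi_0$ by a power of $z$ to obtain a real monic polynomial $\Pi$ of degree $m$. Then
$$|\Pi|\le k^{o(1)}M^{-1/2}|f|\quad\text{on }X.$$

Let $P$ be the real polynomial of degree less than $m$ that interpolates $\mu/w$ at the zeros of $\Pi$, with multiplicities. Fix $\rho'>\max\{\rho,2\}$. By Cauchy's estimates, divided differences of $\mu/w$ of order $j$ in $|z|\le3R$ are $O((j!)^{-1/\rho'})$. Newton's formula and its remainder therefore give
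$$\|wP\|_{\mathcal H}\le k^{o(1)}M^{1/\rho'-1/2},\qquad |\mu-wP|\le k^{o(1)}M^{1/\rho'-1/2}|f|\quad\text{on }X.$$
Since $\sum_{I_k}f(x)^2\le\sigma^2$, (2), (A.6) and (A.7) yield $e_k\le k^{o(1)}M^{1/\rho'}$. Letting $\rho'$ decrease completes the proof. $\square$

## References

Abbasi-Yadkori, Y., Pál, D., & Szepesvári, C. (2011). Improved algorithms for linear stochastic bandits. *Advances in Neural Information Processing Systems*, 24.

Bogunovic, I., & Krause, A. (2021). Misspecified Gaussian process bandit optimization. *Advances in Neural Information Processing Systems*, 34.

Brudnyi, Yu. A., & Ganzburg, M. I. (1973). On an extremal problem for polynomials in n variables. *Mathematics of the USSR–Izvestiya*, 7, 345–356.

Bullo, F., Carli, R., & Frasca, P. (2012). Gossip coverage control for robotic networks: Dynamical systems on the space of partitions. *SIAM Journal on Control and Optimization*, 50, 419–447.

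Chowdhury, S. R., & Gopalan, A. (2017). On kernelized multi-armed bandits. *International Conference on Machine Learning*.

Cortés, J., Martínez, S., Karataş, T., & Bullo, F. (2004). Coverage control for mobile sensing networks. *IEEE Transactions on Robotics and Automation*, 20, 243–255.

Karvonen, T., & Oates, C. J. (2026). Why not to use the Gaussian kernel. arXiv:2608.26974.

Lai, T. L., & Wei, C. Z. (1982). Least squares estimates in stochastic regression models with applications to identification and control of dynamic systems. *Annals of Statistics*, 10, 154–166.

Lattimore, T. (2023). A lower bound for linear and kernel regression with adaptive covariates. *Conference on Learning Theory*.

Lin, H., & Reimherr, M. (2025). Misspecified spectral algorithms with fixed-bandwidth Gaussian kernels are minimax optimal. arXiv:2501.10870.

Mairhuber, J. C. (1956). On Haar's theorem concerning Chebychev approximation problems having unique solutions. *Proceedings of the American Mathematical Society*, 7, 609–615.

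Maran, D., & Szepesvári, C. (2026). Sharper guarantees for misspecified kernelized bandit optimization. arXiv:2605.05967.

Nirenberg, L. (1959). On elliptic partial differential equations. *Annali della Scuola Normale Superiore di Pisa*, 13, 115–162.

Platte, R. B., & Driscoll, T. A. (2005). Polynomials and potential theory for Gaussian radial basis function interpolation. *SIAM Journal on Numerical Analysis*, 43, 750–766.

Schwager, M., Rus, D., & Slotine, J.-J. (2009). Decentralized, adaptive coverage control for networked robots. *International Journal of Robotics Research*, 28, 357–375.

Siciak, J. (1969). Separately analytic functions and envelopes of holomorphy of some lower dimensional subsets of Cⁿ. *Annales Polonici Mathematici*, 22, 145–171.

Srinivas, N., Krause, A., Kakade, S. M., & Seeger, M. (2012). Information-theoretic regret bounds for Gaussian process optimization in the bandit setting. *IEEE Transactions on Information Theory*, 58, 3250–3265.

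Steinwart, I., Hush, D., & Scovel, C. (2006). An explicit description of the reproducing kernel Hilbert spaces of Gaussian RBF kernels. *IEEE Transactions on Information Theory*, 52, 4635–4643.

Todescato, M., Carron, A., Carli, R., Pillonetto, G., & Schenato, L. (2017). Multi-robots Gaussian estimation and coverage control: From client–server to peer-to-peer architectures. *Automatica*, 80, 284–294.

van der Vaart, A., & van Zanten, H. (2011). Information rates of nonparametric Gaussian process methods. *Journal of Machine Learning Research*, 12, 2095–2119.

Vazquez, E., & Bect, J. (2009). Pointwise consistency of the kriging predictor with known mean and covariance functions. arXiv:0912.1479.

Wei, L., McDonald, A., & Srivastava, V. (2021). Multi-robot Gaussian process estimation and coverage: A deterministic sequencing algorithm and regret analysis. arXiv:2101.04306.
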